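\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cm}[thm]{Claim}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\title{Circulant TSP: An $n^{O(\sqrt n)}$ Algorithm and a Dichotomy for the Edge-Length Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the symmetric \emph{circulant TSP}, the cost of an edge $\{i,j\}$ on $n$ vertices is a function of its length $\min\{|i-j|,n-|i-j|\}$. We show that every instance has an optimal tour that lies, apart from $O(\sqrt n)$ edges, in an efficiently computable circulant graph of treewidth $O(\sqrt n\log n)$. This gives a deterministic exact algorithm, for every $n$ and arbitrary rational costs, whose running time is $n^{O(\sqrt n)}$ times a polynomial in the input size. It also shows that the \emph{edge-length polytope} has at most $n^{O(\sqrt n)}$ vertices. We then prove that this polytope has $2^{\Omega(n^{1/11})}$ vertices whenever $n$ is neither a prime nor the square of a prime, and $2^{\Omega(n^{1/3})}$ vertices when $n$ is a power of 2. The two known cases with polynomially many vertices are therefore the only ones.
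\end{abstract}

\section{Introduction}

This paper asks how much circulant symmetry simplifies the Traveling Salesman Problem (TSP) when the number of vertices $n$ is arbitrary. The question has an algorithmic side and a polyhedral side.

On the algorithmic side, circulant TSP can be solved in polynomial time when $n$ is prime (Garfinkel \cite{Gar}) or the square of a prime (Beal, Bouabida, Gutekunst, and Rustad \cite{BBGR}). For arbitrary $n$ and arbitrary costs, we know of no exact algorithm substantially faster than those for the general TSP. These are the $2^n n^{O(1)}$ dynamic program \cite{HK} and the recent algorithms with running times of the form $2^{n/\mathrm{polylog}\,n}$ (see, e.g., \cite{JMNW,WRI}). Our main result reduces the exponent to $O(\sqrt n\log n)$ for all symmetric circulant instances.

On the polyhedral side, solving circulant TSP means optimizing over the \emph{edge-length polytope} $EL(n)$ of Gutekunst and Williamson \cite{GW}. Gutekunst \cite{Gut} showed that $EL(n)$ has $\Theta(n)$ vertices for prime $n$, has $\Theta(n^{3/2})$ vertices for squares of primes, and has $n^{\Omega(\log n)}$ vertices for powers of 2. That paper closes by asking whether the count is governed by the number of factors of $n$. We show that there is a single threshold. The count is polynomial when $n$ has at most three divisors, and it lies between $2^{\Omega(n^{1/11})}$ and $n^{O(\sqrt n)}$ when $n$ has four or more. Already for $n$ twice a prime there are $2^{\Omega(n^{1/4})}$ vertices.

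The algorithm and the upper bound come from one idea. Add lengths to a circulant graph from cheapest to most expensive. While its components are long and thin, the graph has small treewidth. Once they stop being thin, they have small diameter, and we can rebuild any tour with only $O(\sqrt n)$ departures from the greedy pattern. An optimal tour therefore has few edges outside the last thin graph. Trading treewidth against solution size in this way is familiar from bidimensionality \cite{DFHT}. The difficulty here is that the rebuilt object must be an exact Hamiltonian cycle, although the costs may lie on many different scales.

\subsection{Outline}
Section \ref{sec:bg} gives background. Section \ref{sec:main} states our theorems and derives the algorithm and the upper bound from a structure theorem. Section \ref{sec:route} builds cycles in a quotient of $\Z_n$, and Section \ref{sec:ub} uses them to prove the structure theorem. Section \ref{sec:lb}, which can be read independently, proves the lower bounds.

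\section{Background and Notation}\label{sec:bg}

\subsection{Circulant TSP and the Edge-Length Polytope}
We identify the vertices with $G=\Z_n$ and put $d=\lfloor n/2\rfloor$. An instance assigns a cost $c_i$ to each length $i\in\{1,\dots,d\}$. For nonzero $x\in G$, we write $c(x)=c(-x)$ for the cost of the edges $\{v,v+x\}$. The \emph{edge-length vector} $(t_1,\dots,t_d)$ of a tour counts its edges of each length, and $EL(n)$ is the convex hull of these vectors.

The complexity of circulant TSP is a question of long standing (see, e.g., \cite{BDDVW}). Van der Veen, Van Dal, and Sierksma \cite{VDS} built tours within a factor 2 of optimal by joining cycles along parallel edges. Gerace and Greco \cite{GG} studied instances with two usable lengths, and closed tours by choosing the direction in which each coset is traversed. Gutekunst, Jin, and Williamson \cite{GJW} solved that case completely. We use both devices, and the staircases of Section \ref{sec:route} are relatives of the zigzag paths in \cite{GG,GJW}.

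A \emph{word} $W$ is a finite sequence of elements of $G$, called \emph{letters}. It traces the walk formed by its partial sums. We write $|W|$, $\Sigma W$, and $c(W)$ for its number of letters, its sum, and its cost. The word $-W$ is obtained by negating every letter.

\subsection{Greedy Hamiltonian Paths}
Suppose that the $c_i$ are distinct. Let $H_0=\{0\}$, let $a_j$ be a cheapest element outside $H_{j-1}$, and put $H_j=H_{j-1}+\langle a_j\rangle$ and $r_j=|H_j:H_{j-1}|$. The paths of Bach, Luby, and Goldwasser (see \cite{GLS}) are traced by the words
\[
P_0=\text{the empty word},\qquad P_j=(P_{j-1}\,a_j)^{r_j-1}P_{j-1}.
\]
By induction, $P_j$ traces a Hamiltonian path of $H_j$, and $\Sigma P_j\equiv -a_j \pmod{H_{j-1}}$. The same construction gives a Hamiltonian path in any connected circulant graph. If a copy of $P_j$ inside $P_k$ is replaced by any word tracing a Hamiltonian path of $H_j$, the result still traces a Hamiltonian path of $H_k$.

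\begin{cm}\label{cm:slack}
Given $|H_k|$ copies of $P_k$, we can change their total sum by any element of $2H_k$ so that each still traces a Hamiltonian path of $H_k$ of the same cost.
\end{cm}
\begin{proof}
Negating one copy of $P_j$ changes the sum by $-2\Sigma P_j$. These elements, for $j\le k$, generate $2H_k$. Each element of $2H_k$ is thus a sum of fewer than $|H_k|$ of them. Use a different copy of $P_k$ for each summand.
\end{proof}

\section{Optimal Tours and the Vertices of $EL(n)$}\label{sec:main}

For a set $S$ of lengths, let $C\langle S\rangle$ be the graph on $G$ consisting of all edges with lengths in $S$. All implied constants in our theorems are absolute.

\begin{thm}\label{thm:structure}
Given a circulant instance with distinct costs $c_i$, one can find in polynomial time a set $S$ of lengths such that:
\begin{enumerate}
\item every ball of radius $r\ge1$ in $C\langle S\rangle$ has $O(r\sqrt n)$ vertices, and
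\item every optimal tour has $O(\sqrt n)$ edges outside $C\langle S\rangle$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:alg}
Symmetric circulant TSP with rational costs can be solved deterministically in time $n^{O(\sqrt n)}$ times a polynomial in the input size.
\end{thm}

\begin{thm}\label{thm:vertices}
For every $n$, the polytope $EL(n)$ has at most $n^{O(\sqrt n)}$ vertices. If $n$ is neither a prime nor the square of a prime, it has $2^{\Omega(n^{1/11})}$ vertices. The exponent $1/11$ improves to $1/4$ when $n$ is even, and to $1/3$ when $n$ is a power of 2.
\end{thm}

\subsection{Choosing the Lengths}
We may assume that $n$ is large. Let $k$ be the largest index with $|H_k|\le\sqrt n/2$, and put
\[
A=H_k,\qquad P=P_k,\qquad a=a_{k+1},\qquad Q=G/A.
\]
Then $|Q|\ge4|A|$, and the subgroup of $Q$ generated by $a$ has fewer than $2\sqrt n$ cosets.

For $\gamma\ge c(a)$, let $D_\gamma=\{x\notin A:c(x)\le\gamma\}$. Let $\Gamma_\gamma\le Q$ be the subgroup it generates, and let $\delta_\gamma$ be the diameter of $\Gamma_\gamma$ with these generators. Fix a large constant $\kappa$, and call $\gamma$ \emph{thin} if
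\[
|A|\,|\Gamma_\gamma|\le\kappa\sqrt n\,(\delta_\gamma+1).
\]
The value $c(a)$ is thin. Let $\gamma^*>c(a)$ be the least cost that is not thin, or $\infty$ if there is none. Let $S$ consist of the lengths in $A$ and the lengths costing less than $\gamma^*$.

A geodesic of length $\delta_\gamma$ contains the centers of at least $(\delta_\gamma+1)/(2r+1)$ disjoint balls of radius $r$, all of the same size. Apply this to the largest cost below $\gamma^*$ and take preimages in $G$. It shows that balls of radius $r$ in $C\langle S\rangle$ have at most $\kappa\sqrt n(2r+1)$ vertices. This is part 1 of Theorem \ref{thm:structure}. Part 2 is proved in Section \ref{sec:ub}.

\subsection{The Algorithm and the Upper Bound}
Campbell et al.\ \cite{Cam} bound the treewidth of a graph of linear growth by a quadratic function of its growth constant. We need a nearly linear bound, which follows from standard region growing \cite{Awe}.

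\begin{prop}\label{prop:tw}
If every ball of radius $r\ge1$ in an $n$-vertex graph has at most $gr$ vertices, then a tree decomposition of width $O(g\log n)$ can be found in polynomial time.
\end{prop}
\begin{proof}
By the usual recursion \cite[Section 7.6]{Cyg}, it suffices to find, for any vertex set $X$, a set of $O(g\log n)$ vertices whose deletion leaves at most half of $X$ in each component. Let $r$ be the least radius for which some ball, centered at $x$ say, contains more than half of $X$. If there is no such ball, delete nothing. If $r\le10\log n$, delete the ball.

Otherwise, delete a sphere about $x$ with radius in $(r,2r]$ and at most $2g$ vertices. Less than half of $X$ lies outside it. In the graph that remains inside, grow a ball from any vertex until the next layer is at most $\epsilon=4(\log n)/r$ times as large as the ball. This happens at a radius below $r$, since $(1+\epsilon)^r>n$. Delete the layer, set the ball aside, and repeat. Each ball contains at most half of $X$, and the deleted layers have at most $2gr\epsilon=O(g\log n)$ vertices in total.
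\end{proof}

\begin{proof}[Proof (of Theorem \ref{thm:alg} and the upper bound in Theorem \ref{thm:vertices})]
Scale the costs to integers and replace $c_i$ by $n^2c_i+i$. The new costs are distinct, and their optimal tours are optimal for the old costs. Compute $S$ and a tree decomposition of $C\langle S\rangle$ of width $O(\sqrt n\log n)$.

Now try all $n^{O(\sqrt n)}$ ways to add $O(\sqrt n)$ edges to $C\langle S\rangle$, putting their endpoints in every bag. Given a tree decomposition of width $w$, the algorithm of Bodlaender, Cygan, Kratsch, and Nederlof \cite{BCKN} finds a cheapest Hamiltonian cycle deterministically in time $2^{O(w)}$ times a polynomial. Run it on each graph and return the best tour. This tour is optimal by Theorem \ref{thm:structure}.

Each vertex of $EL(n)$ is the unique optimum for some cost vector with distinct entries. Since $|S|=O(\sqrt n)$, the vertex has $O(\sqrt n)$ nonzero coordinates, each an integer at most $n$. There are $n^{O(\sqrt n)}$ such vectors.
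\end{proof}

\section{Intermezzo: Routing Cycles in the Quotient}\label{sec:route}

If $\gamma^*=\infty$ there is nothing left to prove, so suppose it is finite. Write $D,\Gamma,\delta$ for $D_{\gamma^*},\Gamma_{\gamma^*},\delta_{\gamma^*}$, and let $J\le G$ be the preimage of $\Gamma$. Since $\gamma^*$ is not thin,
\begin{equation}\label{eq:wide}
|\Gamma|>2\kappa(\delta+1),\qquad \delta<\sqrt n,\qquad |G:J|<\sqrt n.
\end{equation}
Fix integer constants $1\ll\rho_1\ll\dots\ll\rho_6\ll R\ll\kappa$, each sufficiently large in terms of the earlier ones. Norms are Euclidean.

\begin{cm}\label{cm:grid}
There are $e,b\in D$ such that $\alpha e+\beta b\ne0$ in $Q$ for all integer vectors with $0<\|(\alpha,\beta)\|\le R$. Moreover, either $e=a$ or $|Q|\le2R\sqrt n$.
\end{cm}
\begin{proof}
Some $e\in D$ has order greater than $R$ in $Q$, since otherwise the cyclic group $\Gamma$ has order at most $R!$. Take $e=a$ if possible; if not, then $|Q|\le2R\sqrt n$. Suppose that no $b$ works. Then for each $s\in D$ we have $R!\,s=\alpha e$ in $Q$ with $|\alpha|\le R\cdot R!$. Multiplication by $R!$ is at most $R!$-to-one on $\Gamma$, so $|\Gamma|\le R!\,(2\delta R\cdot R!+1)$. This contradicts \eqref{eq:wide}.
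\end{proof}

We draw each coset of $\langle e,b\rangle$ in $Q$ as a grid $\Z^2/\Lambda$ on a torus $\R^2/\Lambda$, with $e$ horizontal and $b$ vertical. Nonzero vectors of $\Lambda$ have norm greater than $R$.

The \emph{type} of a word is $\tau(W)=(\Sigma W,|W|)\in(G/2A)\times\Z_2$. For $v=(\alpha,\beta)\in\Z^2$, put $\tau(v)=(\alpha e+\beta b,\alpha+\beta)$. A type is \emph{closed} if its first coordinate lies in $A/2A$. The closed types form a group isomorphic to $\Z_2$ or $\Z_2^2$.

\begin{prop}\label{prop:route}
Let $U$ be a word that traces, modulo $J$, a closed walk visiting every coset at least once and at most seven times. Suppose that at most two of its letters lie in $J$, and none lies in $A$ except possibly a single letter $0$. Let $\omega\in A$, and suppose that $(\omega,0)-\tau(U)$ is the type of a word over $D$. Then there is a word $C$ such that:
\begin{enumerate}
\item modulo $A$, it traces a cycle through all of $Q$, or through all but one element if $U$ contains $0$;
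\item up to sign, its letters are the nonzero letters of $U$, $O(\sqrt n)$ letters of $D$, and copies of $a$;
\item $\Sigma C\equiv|Q|e+\omega\pmod{2A}$.
\end{enumerate}
\end{prop}

The plan is to start with all horizontal edges, alter them along a well-separated closed route, and merge the resulting cycles.

\begin{proof}
\textbf{Step 1: closing the word.}
Choose a word $V$ over $D$ and a vector $v\in\Z^2$ with $\tau(U)+\tau(V)+\tau(v)=(\omega,0)$, minimizing $R|V|+\|v\|$. The types of words over $D$ form a group that maps onto $\Gamma$ with kernel of order at most 4. Its Cayley graph is connected and is covered by four balls of radius $\delta$, so its diameter is at most $8\delta+4$. Hence $|V|+\|v\|=O(\sqrt n)$. Minimality has two further consequences.

(a) No nonempty submultiset of $V$ has the type of a vector of norm less than $R$. Any three closed types have a nonempty subcollection summing to zero, so at most two letters of $V$ agree in $Q$ with grid vectors of norm less than $R/3$. Similarly, at most four partial sums of $V$ lie in any disk of radius $R/3$: among five, two would have types differing by the type of their planar difference.

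(b) For $\mu\in\Lambda$ we have $\tau(2\mu)=0$. Thus $\|v-2\mu\|\ge\|v\|$, or equivalently $\mu\cdot(v-\mu)\le0$. Suppose $\mu\ne0$ and $\|tv-\mu\|\le\eta\le R/2$ for some $t\in[0,1]$. Then $(1-t)\,\mu\cdot v\le\eta\|\mu\|$ and $\mu\cdot v\ge\|\mu\|\|v\|/2$, so $(1-t)\|v\|\le2\eta$. In words, if points on two distinct $\Lambda$-translates of the segment $[0,v]$ are within $\eta$ of each other, then they are within $2\eta$ of opposite ends.

\medskip\noindent\textbf{Step 2: drawing the route.}
At most four letters of $UV$ agree in $Q$ with grid vectors of norm at most $\rho_6$. Choose $i\le5$ so that none of these norms lies in $(\rho_i,\rho_{i+1}]$, and take constants
\[
\rho=\rho_i\ll F\ll\lambda\ll\rho_{i+1}.
\]
Call a letter $s$ \emph{short} if it agrees with a vector $v_s$ of norm at most $\rho$, and \emph{long} otherwise. Except in bounds of the form $O(\sqrt n)$, implied constants below do not depend on $\rho,F,\lambda,R$.

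Follow $U$, then $V$, then the segment $v$, drawing each short letter $s$ as the segment $v_s$. This closed route consists of long letters joined by \emph{arcs} in the tori. We will translate the long letters and redraw the arcs, preserving their total planar displacement, to achieve the following.
\begin{quote}
$(*)$ Every arc consists of at least two segments, of slopes alternately $1$ and $-1$ and of length at least $F$. Two segments that are not consecutive on an arc are at least $F$ apart. The total length is $O(\sqrt n)$.
\end{quote}

First suppose that there is a long letter. Call the endpoints of long letters \emph{terminals}. By (a) and the hypothesis on $U$, a disk of radius $R/3$ contains $O(1)$ terminals. The two ends of one long letter are more than $\lambda$ apart. We can therefore translate the long letters one at a time, by integer vectors of norm $O(\lambda)$, so that all terminals are pairwise at least $\lambda$ apart. Drag the arcs along and straighten them. For some $\lambda'=O(\lambda)$ with $\lambda'\ge\lambda$, one arc (the \emph{main arc}) now follows a translate of $[0,v]$ within distance $\lambda'$, and all others have length at most $\lambda'$.

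Start with disks of radius $\lambda'$ about the terminals. Whenever the concentric enlargements $1000B$ and $1000B'$ of two disks meet, replace $B$ and $B'$ by a smallest disk containing both. Each merger increases the radius by a bounded factor, and only $O(1)$ terminals lie in any disk of radius $R/4$. The process therefore ends with radii $O(\lambda)$ and disjoint enlargements. Every arc, except possibly the main arc, lies in one of the disks.

Lift one disk $B$ to the plane. If two lifts of the main arc meet $100B$, then by (b) one starts in $1000B$ and the other ends there. These ends are terminals, so they lie in $B$, and no third lift meets $100B$. On each lift that meets $2B$, mark the points where it leaves $50B$. There are at most two marks, and if there are two, they lie on opposite sides of $B$. The marks and the terminals in $B$ are paired by the pieces of arcs between them. Number these pairs $1,2,\dots$.

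Choose orthogonal coordinates $(x,y)$ in which the terminals in $B$ have $x$-coordinates pairwise $\Omega(\lambda)$ apart. As there are only $O(1)$ terminals, the $x$-axis can be taken within angle $0.1$ of the main arc, so any marks lie far to the left or right of $B$. Fix a small absolute constant $\epsilon>0$. Let $\psi$ be the piecewise linear function with
\[
\psi(x_p)=y_p-j\epsilon\lambda\qquad\text{for each point $p$ of pair $j$}.
\]
Join pair $j$ along the graph of $\psi+j\epsilon\lambda$. Since $\psi$ has slope $O(1)$, these curves are pairwise $\Omega(\lambda)$ apart. They stay within $\lambda/4$ of the convex hull of the paired points. Beyond a mark the main arc moves monotonically away from $B$ in the $x$-direction, and lifts without marks either lie in $B$ or miss $2B$. After treating every disk, any two distinct lifted arcs are therefore $\Omega(\lambda)$ apart.

Next, replace each lifted arc by a simple path within distance $O(F)$ of it, in a diagonal square lattice of mesh $10F$ based at its start. End the path at a lattice point nearest the end of the arc, adding a small detour if the path is straight. Slide and stretch its last segment, by at most $5F$ in each direction, to reach the correct endpoint. This gives $(*)$.

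Now suppose that there is no long letter. The route is then one closed arc, with displacement $\mu\in\Lambda$ satisfying $\|\mu-v\|\le4\rho$. If $\mu=0$, draw a diagonal square of side $10F$. Otherwise (b) shows that $0$ and $\mu$ are the only points of $\Lambda$ within $R/10$ of $[0,\mu]$. Write $\mu=(x,y)$ in diagonal coordinates with $|x|\ge|y|$, and put $h=\lfloor|x|/10F\rfloor$. Repeating the four segments
\[
(x/2h,\,0),\quad(0,\,20F+y/h),\quad(x/2h,\,0),\quad(0,\,-20F)
\]
$h$ times gives $(*)$.

\medskip\noindent\textbf{Step 3: altering the horizontal edges.}
Begin with the 2-factor of all horizontal edges of $Q$. A \emph{move} from $p$, with sign $\sigma=\pm1$ and letter $s$, deletes $\{p,p+\sigma e\}$, adds $\{p+\sigma e,p+\sigma e+s\}$, and continues from $p+\sigma e+s$. A closed sequence of moves through distinct vertices preserves all degrees.

Moves with letters $\pm b$ advance by $(\pm1,\pm1)$, and we use them to follow the segments as staircases. Up to reflection, a corner has one of the forms
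\[
(0,0),(1,0),(1,1),(2,1),(2,0),(3,0)\quad\text{or}\quad(0,0),(1,0),(1,1),(0,1),(0,2),(-1,2),
\]
so no vertex is repeated. Each long letter is used in one move, with the sign of the preceding move.

We insert the short letters at widely spaced places in the middle of one segment. Reflect so that this segment has direction $(1,1)$. Choose the sign of the short letter $s$ so that $v_s=(\alpha,\beta)$ has $\beta>0$, or $\beta=0$ and $\alpha\ge0$. Use $s$ in place of the vertical edge from $(0,0)$ to $(0,1)$, and resume the staircase at $(\alpha,\beta)$.
\begin{itemize}
\item If $\beta>0$, each row still loses at most one edge here.
\item If $\beta=0<\alpha$, also replace the horizontal sides of the unit square with lower left corner $(0,0)$ by its vertical sides. The edge $s$ then lies on the path
\[
(0,1),(0,0),(\alpha,0),\dots,(1,0),(1,1),\dots,(\alpha+1,1),(\alpha+1,0).
\]
\item If $s=0$, the vertex $(0,0)$ is left with only a loop, and we discard it.
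\end{itemize}

Since every arc has segments in both directions, we can choose the numbers of moves to stay within $O(\rho)$ of the drawing throughout. Negating a short letter changes its type by $-\tau(2v_s)$, because $\tau(s)-\tau(v_s)$ is closed. After one circuit, the type of the word of deleted and added edges thus differs from $(\omega,0)$ by $\tau(v')$, for some $v'$ of norm $O(\rho)$. This word has an even number of letters, so $v'$ is an integer combination of $(1,1)$ and $(1,-1)$. Adjusting the last two segments makes the type exactly $(\omega,0)$. In particular the moves close up, and we have a new 2-factor.

\medskip\noindent\textbf{Step 4: merging the cycles.}
If horizontal edges $\{p,p+e\}$ and $\{p+s,p+s+e\}$ lie on different cycles, a \emph{flip} replaces them by $\{p,p+s\}$ and $\{p+e,p+s+e\}$. This merges the two cycles.

Call a component of the remaining horizontal edges a \emph{run}. Call a maximal horizontal string of unit squares whose horizontal sides are all present a \emph{corridor}, provided it has at least five squares. We can greedily choose one square in every corridor so that no two share a horizontal side. Indeed, five consecutive squares meet at most two corridors, so of five consecutive candidates at most two are blocked from above and two from below. Go through the chosen squares, flipping whenever this merges two cycles. The two runs bounding any corridor now lie on one cycle.

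We claim that all remaining vertices of each torus lie on one cycle. Take a tube of width $O(\rho)$ about the drawing, containing every vertex within distance 10 of a deleted edge. Two grid neighbors outside the tube lie in one run or on the two sides of a corridor. By $(*)$, the grid outside the tube is connected, unless the drawing is a single closed curve. In that case any vertical edge in the middle of a staircase joins runs on the two sides of the curve. Finally, a run stays inside the tube only in two situations. It may lie on the path displayed in Step 3, whose ends are in runs leaving the tube. Or it may lie on the inside of a corner of the first form, in which case a vertical edge joins it to a run on the outside. This proves the claim.

The tori in one coset of $\Gamma$ form a connected circulant graph under the letters of $D$. Order them along a Hamiltonian path. In each torus, Step 3 deleted an $O(1/F)$ fraction of the horizontal edges. There were also no more flips than runs, and each row has more than $R$ vertices. So more than nine tenths of the horizontal edges remain. Consecutive tori therefore contain parallel horizontal edges that differ by a letter of $D$, and we flip these if necessary. Each coset of $\Gamma$ now lies on one cycle. The edges from $U$ connect these cosets, so only one cycle is left. Let $C$ be its word.

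There were $O(\sqrt n)$ moves, and the number of flips is at most the number of rows plus $O(\sqrt n)$. If $e=a$, there are fewer than $2\sqrt n$ rows. If $e\ne a$, then $C$ has only $O(\sqrt n)$ letters. This proves part 2.

For part 3, choose a representative $\hat p\in G$ for each $p\in Q$. Give the edge from $p$ with letter $s$ the weight $\hat p+s-\widehat{p+s}\in A/2A$. This weight does not depend on direction, and the weight of a closed walk is the sum of its letters. The horizontal edges have total weight $|Q|e$, the moves contribute $\omega$, and exchanging the sides of a parallelogram contributes $0$.
\end{proof}

\section{Upper-Bounding the Edges Outside $C\langle S\rangle$}\label{sec:ub}

We first decide when the word over $D$ required by Proposition \ref{prop:route} exists. The cyclic group $J$ has at most one nonzero homomorphism to $\Z_2$. Let $\pi$ be this homomorphism if it exists and is constant on $D$, and let $\pi=0$ otherwise. For a word $W$ with sum in $J$, put
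\[
\chi(W)=\pi(\Sigma W)+|W|\,\pi(a).
\]

\begin{cm}\label{cm:parity}
If $\Sigma U\in J$, $\omega\in A$, and $\chi(U)=\pi(\omega)$, then $(\omega,0)-\tau(U)$ is the type of a word over $D$.
\end{cm}
\begin{proof}
The types of words over $D$ form a subgroup $N$ of $(J/2A)\times\Z_2$. The quotient is generated by closed types, so $N$ is cut out by homomorphisms to $\Z_2$. A homomorphism $(x,\ell)\mapsto\pi'(x)+\epsilon\ell$ vanishes on $N$ exactly when $\pi'$ is constantly $\epsilon$ on $D$. Hence $N=\{(x,\ell):\pi(x)+\ell\pi(a)=0\}$.
\end{proof}

Fix an optimal tour $T$ and orient it. Let $W$ be the word of its letters outside $A$. Some of these may be very expensive, so the tour we compare with $T$ must not duplicate any of them. We keep only a few, and we spread them out.

\begin{prop}\label{prop:skeleton}
There is a word $U$, whose letters are up to sign a submultiset of those of $W$, that traces modulo $J$ a closed walk visiting every coset at least once and at most six times. Moreover, $\chi(U)=\chi(W)$, and at most one letter of $U$ lies in $J$.
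\end{prop}
\begin{proof}
Choose representatives $\hat X\in G$ for $X\in G/J$. Give the edge from $X$ with letter $s$ the \emph{parity} $\pi(\hat X+s-\widehat{X+s})+\pi(a)$. This does not depend on direction, and the parities along a closed walk sum to $\chi$ of its word.

Consider connected spanning multigraphs on $G/J$ with even degrees, total parity $\chi(W)$, and letters forming up to sign a submultiset of $W$. The projection of $W$ is one. Choose one with the fewest edges and, subject to this, minimizing $\sum_X\max\{\deg X-12,0\}$. The edges outside a spanning tree contain no nonempty even subgraph of parity $0$, so they contain at most one cycle. Hence there is at most one loop, and we can fix an orientation with all outdegrees at most 2. If all degrees are at most 12, an Euler tour gives $U$.

Suppose instead that $\deg X_0\ge14$. Choose a non-loop edge from $X_0$, with letter $s$, as a \emph{token}. We say that the token is in state $(X,\sigma)$ when it joins $X$ to $X+\sigma s$, where $\sigma=\pm1$. Given another edge $XY$, a \emph{switch} replaces it and the token by the other two sides of their parallelogram. These join $Y+\sigma s$ to $X+\sigma s$ and to $Y$. The latter edge is the new token, in state $(Y+\sigma s,-\sigma)$. A switch preserves the letters and the total parity, and transfers two units of degree from $X$ to $Y+\sigma s$.

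Allow a switch if $XY$ is an original, still unmoved, non-loop edge oriented toward $X$, and deleting it together with the token leaves the graph connected. The connectivity condition excludes at most one edge at $X$. Indeed, the graph is bridgeless, so an excluded edge lies on every other path between the ends of the token, and such a path has only one edge at $X$.

Let $\mathcal R$ be the set of states reachable from $(X_0,1)$ by allowed switches without repeating a state. Every $(X,\sigma)\in\mathcal R$ has original degree $\deg X\ge12$, since otherwise the switches would improve our choice of multigraph. So at least nine non-loop edges are oriented toward $X$. On reaching $(X,\sigma)$, at most three are unavailable: the original token, an edge moved in state $(X,-\sigma)$, and an edge excluded by connectivity. For each of the others, the state $(Y+\sigma s,-\sigma)$ belongs to $\mathcal R$, and it determines the tail $Y$. We have found at least $6\cdot|\mathcal R|/2$ edges whose tails lie in a set of at most $|\mathcal R|$ vertices. This contradicts the bound on outdegrees.
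\end{proof}

\begin{proof}[Proof (of part 2 of Theorem \ref{thm:structure})]
For each coset $X$ of $A$, list the $|A|$ letters by which $T$ leaves the vertices of $X$, replacing every letter outside $A$ by $a$. Call this list $L_X$. Let $L$ consist of the letters of $P$ and one copy of $a$, and put $m_X=c(L_X)-c(L)$. Then
\begin{equation}\label{eq:cost}
c(T)=|Q|\,c(L)+\sum_Xm_X+\sum_{s\in W}\bigl(c(s)-c(a)\bigr).
\end{equation}
For each $j\le k+1$, the list $L$ has exactly $|A:H_{j-1}|$ letters outside $H_{j-1}$. The list $L_X$ has at least as many, since $T$ leaves every coset of $H_{j-1}$. We can therefore pair the two lists so that each $a_j$ in $L$ is paired with a letter $x\notin H_{j-1}$. Every pair has $c(x)\ge c(a_j)$, so $m_X\ge0$.

Take $U$ from Proposition \ref{prop:skeleton}. We want to apply Proposition \ref{prop:route}, and then insert between consecutive letters of $C$ words that cover the cosets of $A$. If the inserted words have total sum $y\in A$, we take $\omega=|Q|e+y$. The resulting word then has sum in $2A$, and Claim \ref{cm:slack} turns it into a tour at no cost, provided that at least $|A|$ inserted words equal $P$. By Claim \ref{cm:parity}, all we need is
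\begin{equation}\label{eq:parity}
\chi(U)=|Q|\,\pi(a)+\pi(y).
\end{equation}

First try inserting $P$ everywhere. The right side of \eqref{eq:parity} is then $|Q|\,\pi(\Sigma L)$. The left side is $\chi(W)=\sum_X\pi(\Sigma L_X)$, since the letters of $T$ sum to zero. So if \eqref{eq:parity} fails, some $L_X$ has a pair $(x,a_j)$ with
\[
j\le k,\qquad x\notin H_{j-1},\qquad\pi(x)\ne\pi(a_j),\qquad c(x)-c(a_j)\le m_X.
\]
While $x\notin H_j$ and $\pi(a_{j+1})=\pi(a_j)$, increase $j$. We never pass $j=k$, because $x\in A\cup\{a\}$. If we stop with $x\notin H_j$, replace $x$ by $a_{j+1}$. The four properties are preserved, and now $x\in H_j$ or $x=a_{j+1}$. We trade one $a_j$ for $x$ as follows.
\begin{itemize}
\item Suppose $x\in H_j$, say $x\equiv\xi a_j\pmod{H_{j-1}}$ with $0<\xi<r_j$. In one copy of $P_j$, visit the cosets of $H_{j-1}$ in the order $\xi-1,\dots,1,0,\xi,\dots,r_j-1$, using $x$ for the step from $0$ to $\xi$.
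\item Suppose $x=a_{j+1}$. Replace one letter $a_j$ of $P_j$ by the word $(-x)(-P_j)(x)$. Since $-\Sigma P_j\equiv a_j\pmod{H_{j-1}}$, the resulting word $P'$ traces a path that covers $H_j$ and $H_j-x$ and ends in $H_j$. If $j<k$, use $P'$ in place of the initial $P_j\,x\,P_j$ in one copy of $P_{j+1}$. If $j=k$, append the letter $0$ to $U$, so that $C$ omits one coset $Y$, and insert $P'$ at $Y+a$.
\end{itemize}
In the last case the left side of \eqref{eq:parity} changes by $\pi(a)$ and the right side by $\pi(a_k)$. In the other cases the right side changes by $\pi(x)+\pi(a_j)$. So \eqref{eq:parity} now holds. The trade costs at most $m_X$, and at least $|Q|-2\ge|A|$ inserted words still equal $P$.

We obtain a tour of cost at most
\[
|Q|\,c(L)+\sum_Xm_X+\sum_{0\ne s\in U}\bigl(c(s)-c(a)\bigr)+O(\sqrt n)\bigl(\gamma^*-c(a)\bigr).
\]
Compare this with \eqref{eq:cost}. Every term $c(s)-c(a)$ there is nonnegative, and $\gamma^*>c(a)$. Since $T$ is optimal, only $O(\sqrt n)$ letters of $W$ that were not kept in $U$ can cost $\gamma^*$ or more. Finally, $|U|\le7|G:J|=O(\sqrt n)$.
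\end{proof}

\section{Lower-Bounding the Vertices of $EL(n)$}\label{sec:lb}

\subsection{Paths with Prescribed Displacement}
A \emph{$q$-system} in $\Z_m$ is a list of $q$ directed Hamiltonian paths of $\Z_m$. Its \emph{displacement} is the sum, over its paths, of the last vertex minus the first. Let $EL(m,q,\Delta)$ be the convex hull of the combined edge-length vectors of the $q$-systems with displacement $\Delta$.

\begin{prop}\label{prop:gadget}
Let $K$ be a large multiple of 4, let $E\ge100(K+q)$ be an integer, and put $M=128E$ and $B=128KM$. Suppose that $m\ge64K^2B$, or that $B\mid m$ and $m\ge16KB$. Then for two consecutive values of $\Delta$, both nonzero modulo $m$, the polytope $EL(m,q,\Delta)$ has $2^{\Omega(K)}$ vertices.
\end{prop}

The idea is to force $K$ consecutive chords, each of which would close a subtour. The other chords must then visit all of these subtours, which confines them to an interval. On an interval, a convex objective forces many distinct lengths.

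Fix $\iota\in\{0,1\}$, put $h=K/2$, and define the \emph{strides}
\begin{align*}
f&=B+3M+2, & u_j&=jB-M+2\quad(|j|\le K),\\
g&=4E+\iota, & y&=-2KB+KM-2K-E.
\end{align*}
Let $\Delta=q+Kf+g-E$. We allow edges of length 1, at cost 0, and for each stride $z$ we allow \emph{chords} with difference $\pm(z-1)$. These lengths are all distinct. The chords for $f$ and $u_j$ are \emph{ordinary} and cost 1. Those for $g$ and $y$ cost $2K+1$.

Every congruence modulo $m$ used below also holds modulo $B$. This is clear if $B\mid m$. If $m\ge64K^2B$, its two sides differ by less than $m$ and so are equal.

\begin{cm}\label{cm:forced}
Suppose a $q$-system with displacement $\Delta$ uses only allowed edges and costs at most $6K+2$. Then it costs exactly $6K+2$, and the subscripts of its $u$-chords are $K$ and the consecutive differences of an integer sequence
\[
-h=k_0,\ k_1,\ \dots,\ k_{K-1}=h.
\]
The terms of this sequence consist of one element chosen from each pair $\{k-1,k\}$, for $-h<k\le h$.
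\end{cm}
\begin{proof}
Compare each path with the cycle of length-1 edges. At an interior vertex of the path, the number of missing cycle edges equals the number of chords, and at an end it is one larger. So there is a trail from the first vertex to the last that alternates between missing edges and chords, beginning and ending with a missing edge. The displacement of the path is $\epsilon_0+\sum_i(s_i+\epsilon_i)$, where the $s_i$ are the signed chords of the trail and $\epsilon_i=\pm1$.

Sum over the paths and reduce modulo $M$. We have
\[
f-1\equiv u_j-1\equiv1,\qquad y-1\equiv-E-2K-1,\qquad\Delta\equiv3E+2K+q+\iota.
\]
At most two chords are not ordinary, and the terms other than multiples of $E$ total less than $E$ in absolute value. The only way to obtain 3 from at most two of $\pm4,\pm1$ is $4-1$. So the trails contain $g-1$ and $y-1$, and hence at most $2K$ ordinary chords. What remains is a sum of at most $4K+q+2$ terms $\pm1$, and it must equal $4K+q+2$. Thus there are exactly $2K$ ordinary chords, every chord lies on a trail, and all signs are positive. Reducing modulo $B$ now shows that $K$ chords have stride $f$ and $K$ have strides $u_j$.

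Call $z$ a \emph{site} of a path if $\{z,z+1\}$ is missing. Along the trail, consecutive sites differ by strides. The open arc of $\Z_m$ spanned by a stride $f$ or $g$ must contain a site, since otherwise its chord closes a subtour. In a path with chords, the \emph{outer arc}, running upward from the last site to the first, must also contain a site. Otherwise length-1 edges alone would join the two ends.

Consider a site inside the stride $g$. It gives a block of consecutive strides, immediately before or after $g$, whose sum modulo $m$ lies in $(-g,0)$. Reducing modulo $M$ shows that this block contains $y$. If it also contains $\alpha$ strides $f$ and $\beta$ strides $u_j$, then reducing modulo $B$ gives $3\alpha-\beta+K=0$. Hence $\alpha=0$ and $\beta=K$, and the block has sum $-E$.

A path with chords of stride $f$ alone would contain subtours, so all chords lie in one path. Its strides are some copies of $f$, then a \emph{middle part} consisting of $g$ and the block, then the remaining copies of $f$. The middle part has sum $g-E>0$. The $K$ arcs spanned by $f$ and the outer arc are thus disjoint, and only the $K+1$ sites interior to the middle part can lie in them. So each arc contains exactly one of these sites.

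Translate the first site to $-hB$. Every site is then within $B/4$ of a multiple $kB$, and we call $k$ its \emph{index}. (If $B\mid m$, indices are taken modulo $m/B\ge16K$.) The strides $f,u_j,g,y$ change the index by $1,j,0,-2K$. The indices of the $K+1$ sites therefore form a closed walk, with one step for $y$ and one for each $u$-chord. The $K$ sites inside strides $f$ have one index from each pair $\{k-1,k\}$. Two of these differ by at most $K$, so the step $-2K$ involves the outer site. The other step at that site must be $K$, and the remaining steps lead from $-h$ to $h$.
\end{proof}

We now construct many such systems. Let $\mathbf b=(b_1,\dots,b_{h/2})$ be a vector of bits with $b_{h/2}=1$. Define $k_0,\dots,k_{K-1}$ by listing
\[
-2t,\ 2t-b_t\quad\text{for }t=h/2,\dots,1,\qquad\text{and then}\qquad 1-2t,\ 2t-1+b_t\quad\text{for }t=1,\dots,h/2.
\]
This sequence spirals in and back out through $\pm1,\dots,\pm h$. It satisfies
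\[
k_h=-1,\qquad|i-h|\le|k_i|,\qquad|k_i+k_{i+1}|\le2.
\]
Append $k_K=3h$, and put $j_i=k_{i+1}-k_i$ for $0\le i<K$.

\begin{cm}\label{cm:spiral}
Some $q$-system with displacement $\Delta$ and cost $6K+2$ has $u$-chords with subscripts $j_0,\dots,j_{K-1}$.
\end{cm}
\begin{proof}
Let $q-1$ of the paths use only length-1 edges, each with displacement 1. For the last path, take the strides
\[
f^{h-1},\ g,\ u_{j_h},\dots,u_{j_{K-1}},\ y,\ u_{j_0},\dots,u_{j_{h-1}},\ f^{h+1},
\]
with $g$ starting at site $0$. Let $w_i$ be the site at which $u_{j_i}$ starts, and let $w_K$ be the site at which $y$ starts. Then $w_K$ lies in the outer arc, and $w_h=g$ lies in the $f$-arc that starts at $g-E$.

For every other $i$, the site $w_i$ differs from the end of an $f$-stride of index $k_i$ by
\[
-\bigl(3(k_i+1)+i-h\bigr)M,
\]
up to an error smaller than $M$. This difference is negative for $k_i\ge1$ and positive for $k_i\le-2$. Hence the $K+1$ arcs contain one $w_i$ each.

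Close the trail by a temporary edge from its last vertex to its first, and traverse the length-1 edges downward. On arriving at a site, we run down to the next missing edge and take the chord that leaves it. From the upper end of the arc containing $w_i$, we thus reach $w_{i+1}$ and then the upper end of the arc containing $w_{i+1}$, with subscripts modulo $K+1$. The only exception is that we pass through the site $g-E$ just before $w_h$. All $2K+3$ sites lie on one cycle, and removing the temporary edge gives a Hamiltonian path.
\end{proof}

\begin{proof}[Proof (of Proposition \ref{prop:gadget})]
Let $I_{\mathbf b}=\{j_0,\dots,j_{K-1}\}$. By the two claims, the systems that use only allowed edges, cost $6K+2$, and have all their subscripts in $I_{\mathbf b}$ span a nonempty face. Choose a vertex $v_{\mathbf b}$ of this face maximizing the sum of $j^2$ over all $u$-chords. For any sequence as in Claim \ref{cm:forced},
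\[
\sum_{i=0}^{K-2}(k_{i+1}-k_i)^2=4\sum_{i=0}^{K-1}k_i^2-4h^2-\sum_{i=0}^{K-2}(k_i+k_{i+1})^2.
\]
The spiral maximizes $\sum k_i^2$, and its last sum is at most $4K$. The last sum is therefore at most $4K$ for a sequence realizing $v_{\mathbf b}$ as well. So at least $K/2-1$ of its steps have $|k_i+k_{i+1}|\le2$. Among these steps, a given difference $j$ allows at most three values of $k_i$, each occurring at most twice. Hence $v_{\mathbf b}$ uses $\Omega(K)$ distinct subscripts.

Now choose $\mathbf b$ uniformly at random. If $4<|j|<K-4$ and $j\in I_{\mathbf b}$, then $b_t\equiv j\pmod2$ for one of the at most two $t$ with $\bigl||j|-4t\bigr|\le3$. This has probability at most $3/4$, and values of $|j|$ more than 6 apart involve different bits. A fixed set of $\Omega(K)$ subscripts is thus contained in $I_{\mathbf b}$ with probability $2^{-\Omega(K)}$. So $v_{\mathbf b}$ takes $2^{\Omega(K)}$ different values.
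\end{proof}

\subsection{From Paths to Tours}

\begin{prop}\label{prop:face}
The polytope $EL(n)$ has a face affinely isomorphic to:
\begin{enumerate}
\item $EL(m,q,\Delta)$, if $n=qm$, $q\ge3$, and $\gcd(\Delta,q)=1$;
\item $EL(m,1,\Delta)$, if $n=pm$, $m\ge3$ is odd, $m\nmid\Delta$, and $p$ is a prime with $p=2$ or $p>m$.
\end{enumerate}
\end{prop}
\begin{proof}
For part 1, allow only the differences $\pm\Delta$ and the multiples of $q$. A tour needs at least $q$ edges of difference $\pm\Delta$; require exactly $q$. The tour then passes once around the cosets of $q\Z_n$, and we orient it so that these steps all equal $-\Delta$. Its paths inside the cosets form a $q$-system in $q\Z_n\cong\Z_m$. A $q$-system closes up in this way exactly when its displacement is $\Delta$.

For part 2, write $\Z_n=\Z_m\times\Z_p$ and allow the differences $\pm(0,1)$, $\pm(\Delta,1)$, and all $(s,0)$. Require the minimum number $m$ of edges with nonzero first coordinate. Each coset of $\Z_p$ is then traversed once, with displacement $\pm1$. A sum of $m$ such signs is nonzero modulo $p$, so some edge has difference $\pm(\Delta,1)$; require exactly one. Deleting it and projecting to $\Z_m$ gives a Hamiltonian path with displacement $\Delta$, when suitably oriented. Conversely, every such path lifts, since the signs can be chosen to sum to $1$ or $-1$.
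\end{proof}

\begin{proof}[Proof (of the lower bounds in Theorem \ref{thm:vertices})]
We combine Propositions \ref{prop:gadget} and \ref{prop:face}. When $q$ is a prime power, one of any two consecutive values of $\Delta$ is coprime to $q$. Taking $E=100(K+q)$, the first size condition reads $m\ge C_0K^3(K+q)$ for an absolute constant $C_0$.
\begin{itemize}
\item If $4\mid n$, use part 1 with $q=4$. If $n\equiv2\pmod4$, use part 2 with $p=2$. In both cases we can take $K=\Theta(n^{1/4})$.
\item If $n$ is a power of 2, use $q=4$, let $K$ be a power of 2, and take $E=256K$. Then $B=\Theta(K^2)$ is a power of 2, and the second size condition allows $K=\Theta(n^{1/3})$.
\item If $n$ is odd and has a prime factor $q\le n^{4/11}$, use part 1. Here $m\ge n^{7/11}$, which allows $K=\Theta(n^{1/11})$.
\item Otherwise $n$ has at most two prime factors, counted with multiplicity. Since it is neither a prime nor the square of a prime, $n=mp$ with primes $n^{4/11}<m<p$. Part 2 allows $K=\Theta(m^{1/4})=\Omega(n^{1/11})$.\qedhere
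\end{itemize}
\end{proof}

\section{Conclusions}
For every $n$, circulant symmetry reduces the TSP to $n^{O(\sqrt n)}$ instances of treewidth $O(\sqrt n\log n)$. Checking every vertex of $EL(n)$, on the other hand, takes polynomial time only for primes and their squares. We have not determined the exact exponent in the vertex count. For powers of 2 it lies between $1/3$ and $1/2$, and it would be interesting to know whether either value is correct.

\end{document}
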